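# Adaptive Tours for Learning a Piecewise Stationary Gaussian Field of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the travel and measurement time needed to map a Gaussian field whose covariance is unknown. The benchmark is the time $T^*$ of an oracle that knows the covariance and brings the average posterior variance down to $\Delta$. The environment is a fat polygon with few sides, the sensor noise is known, and one coarse number $\Lambda$ bounds the dynamic range and effective bandwidth.

For a stationary field with an otherwise arbitrary covariance, we give a strategy that decides when to stop and has mean square error at most $(1+O(\varepsilon))\Delta$ at every point. Its expected time is within a factor $\mathrm{poly}(\log\Lambda,1/\varepsilon)$ of $T^*$ plus the time to cross the environment and read one value. The result extends to robot teams. We then allow independent stationary fields on unknown fat polygonal parcels. The same factor is attainable for the spatially averaged error, with additive costs for probing and for the number of parcels. A logarithmic factor and a probing cost are both necessary, and non-adaptive tours can lose a polynomial factor.

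## I. Introduction

A robot that maps soil nutrients, salinity or a pollutant must decide where to measure and when it has measured enough. Gaussian Process (GP) regression settles both questions when the covariance is known, because the error of a plan can then be computed in advance. Suryan and Tokekar [1] used this fact to pose the problem of reaching a prescribed Mean Square Error (MSE) in minimum time. They assume a known squared-exponential kernel and leave guarantees for the adaptive case open. A recent study [2] still lists the online problem as future work.

On a first visit to a site, even the form of the covariance is usually unknown. The field may be rough, anisotropic or nearly periodic, and it may change character across unmarked boundaries. The robot cannot compute its posterior variance, and it does not know which regions deserve its time.

We show that it can still compete with an oracle that has this information. We study three problems:

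1. mapping a stationary field with one robot;
2. mapping it with a team of robots; and
3. mapping a *mosaic* of at most $J$ independent stationary fields on unknown parcels, with one robot.

The environment and the parcels are fat polygons with few sides. No kernel family is assumed. The robots know the sensor noise and the coarse bounds of Assumption 1, which include a bound $\sigma_0^2$ on the variance. Our contributions are:

- for stationary fields, MSE at most $(1+O(\varepsilon))\Delta$ at every point, in expected time within a polylogarithmic factor of the oracle's time plus one crossing and one reading (Theorems 1 and 2);
- for mosaics, the same bound on the spatially averaged MSE, in expected time within a polylogarithmic factor of the oracle's time plus $J$ crossings and the time to read $J\sigma_0^2/\Delta$ scattered points (Theorem 3); and
- lower bounds on the cost of an unknown covariance, of unknown parcels, and of planning non-adaptively (Theorem 4).

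The exponents of the logarithms are large and have not been optimized. Section II reviews related work and background. Section III gives the problems and algorithms, Section IV gives the lower bounds, and Section V concludes.

## II. Related Work and Background

### A. Stationary Sensor Placement

For a known kernel, Neumayer and Ullrich [3] compare the best point designs with the best linear measurements under constant oversampling. Avron et al. [4] give a kernel-independent sampling distribution on an interval, but their reconstruction uses the kernel. Meyer and Musco [5] select the kernel from a family, with a sample count governed by the hardest member of that family.

Krause and Guestrin [6] analyze sequential designs with unknown hyperparameters for information objectives. Piecewise stationary GPs are an established non-stationary model [7]. None of these guarantees accounts for travel.

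### B. Mobile Sensing

The analysis in [1] requires every test point to have a measurement within a specified radius. Dutta et al. [8] disproved this necessary condition and obtained approximation ratios for convex environments under a finite-range assumption. Jakkala et al. [9] treat known non-stationary kernels through a set cover formulation. Singh et al. [10] study adaptive paths for fields with boundaries, in terms of worst-case rates. Gröchenig et al. [11] study path length for a known convex spectrum.

Several of our tools are borrowed:

- Lemma 1 is a trace argument in the tradition of Landau [12].
- Sparse Fourier transforms along random lines appear in [13], and our average over directions is that of Kaufman [14].
- Iterated median estimates are standard in sparse Fourier recovery [15]. Projection onto a family of supports comes from model-based compressive sensing [16].
- Algorithm 3 uses a randomized universal restart schedule [17], Clarkson's sampling argument [18], and sample compression [19].

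Our main additions are the stopping rule and the error-driven search over unknown parcels. We know of no published strategy with the guarantees of Theorems 1–3.

### C. Sensing with Multiple Robots

As in [1], we obtain team tours by the tour splitting of Frederickson et al. [20]. This works for our stationary strategy because it has only logarithmically many adaptive stages.

### D. Gaussian Processes and Mean Square Error

Fields are real, centered and jointly measurable. Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$. A continuous stationary covariance has the form $\int e_\xi(x-x')\,dS(\xi)$, where $S$ is the spectral measure. A measurement is $y_i=f(x_i)+N(0,\omega^2)$, with independent noise and $\omega>0$.

For fixed locations, the posterior mean is $\sum_i a_i(x)y_i$ and the posterior variance is

$$\sigma^2(x)=\int\Big|e_\xi(x)-\sum_i a_i(x)e_\xi(x_i)\Big|^2dS(\xi)+\omega^2\sum_i a_i(x)^2.\tag{1}$$

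The MSE of a strategy at $x$ is $\mathbb E(f(x)-\hat f(x))^2$. The expectation is over the field, the noise and the strategy's random choices.

We use three standard facts.

- **Gaussian concentration.** If every unit linear functional of a centered Gaussian vector $X$ has variance at most $\lambda$, then $\Pr(\|X\|>(\mathbb E\|X\|^2)^{1/2}+t)\le e^{-t^2/2\lambda}$.
- **Bernstein's inequality.** Take $n$ i.i.d. variables in $[0,H]$ with mean $m$, and $0<\varepsilon\le1$. Their average is within $\varepsilon m+2Ht/(\varepsilon n)$ of $m$ with probability at least $1-2e^{-t}$.
- **Planar convexity.** A convex body $W$ lies in a rectangle $R(W)$ with $R(W)-R(W)\subset3(W-W)$, by John's theorem. If its centroid is the origin, then $W-W\subset3W$.

## III. Algorithms

A *parcel* is a simple polygon $P$ with at most $q$ sides and area at least $\operatorname{diam}(P)^2/q$. The environment $U$ is a known parcel of diameter 1, and $\mu$ is normalized area on $U$.

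The field is a *mosaic* if $U$ is partitioned into at most $J$ parcels, each carrying its own stationary Gaussian field, and these fields are independent. A stationary field is the case $J=1$.

Robots move at unit speed and spend time $\eta>0$ on each measurement. They may fly outside $U$ but measure only inside it.

Let $T^*$ be the least time of a tour, planned with full knowledge of the covariance, for which $\int\sigma^2d\mu\le\Delta$. This is at most the optimum in [1], where $\sigma^2\le\Delta$ is required everywhere. If the infimum is not attained, using a tour within 1 of it changes only constants below.

**Assumption 1.** The robots know $\Delta,\omega,\eta,q,J$, a parameter $0<\varepsilon\le\varepsilon_0$, a bound $\sigma_0^2\ge\Delta$ on the variance of $f$, and a number $\Lambda$ such that

$$\Lambda\ge\max\Big\{\frac{\sigma_0^2}{\Delta},\frac{\omega^2}{\Delta},\frac{\Delta}{\omega^2},\eta,\frac1\eta,J,T^*,\frac{q^2}{\varepsilon^2}\Big\},\qquad S\{|\xi|>\Lambda\}\le\frac{\varepsilon^2\Delta}{\ln\Lambda}$$

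for the spectral measure $S$ of every parcel.

Every mean-square Hölder stationary field satisfies the spectral condition for large $\Lambda$. The following problems are posed under Assumption 1, with the covariances and parcels unknown.

**Problem 1 (Stationary).** For a stationary field, minimize the expected time of one robot subject to $\mathrm{MSE}(x)\le(1+O(\varepsilon))\Delta$ for all $x\in U$.

**Problem 2 (Multi-robot).** Meet the same constraint with $k$ robots that share a depot in $U$, minimizing the expected time until all have returned.

**Problem 3 (Mosaic).** For a mosaic, minimize the expected time of one robot subject to $\int\mathrm{MSE}\,d\mu\le(1+O(\varepsilon))\Delta$.

**Notation.** Put

$$p=\lceil4\ln\Lambda\rceil,\quad \rho=p/\varepsilon,\quad\kappa=q\rho,\quad\eta_\delta=\eta(1+\omega^2/\delta),\quad t_0=1+\eta_\Delta .$$

Thus $t_0$ is roughly the time to cross $U$ and learn one value to accuracy $\Delta$.

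The letter $c$ denotes absolute exponents. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\Lambda^{-A}$. Here $A$ is an absolute constant chosen after the exponents, large enough for all union bounds over $\Lambda^c$ events.

Constants $C$ may depend on $A$. The absolute constant $\varepsilon_0$ is chosen last, so that $C\varepsilon\le1/10$ for every $C$ that occurs, and $\kappa\le\Lambda$.

A *reading* averages $\lceil\omega^2/(\varepsilon^2\Delta)\rceil$ measurements at one point. It has noise variance at most $\varepsilon^2\Delta$ and takes time at most $\eta_\Delta/\varepsilon^2$.

*Clipping* means projection onto $[-B,B]$, where $B=C\sigma_0\sqrt p$. On any fixed region, clipping changes $f$ by at most $\varepsilon\sqrt\Delta$ in root mean square, w.o.p. All our maps are clipped, and all our algorithms end by time $\Lambda^c$. Failure events therefore contribute negligibly to expected time and, by Cauchy–Schwarz, to expected error.

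### A. Necessary and Sufficient Conditions

Our necessary condition concerns frequencies. Up to logarithms, a curve of length $L$ can resolve only about $1+Ls$ separated frequencies in any square of side $s$.

**Lemma 1 (Necessary Condition).** *Let $f$ be stationary. Let $E$ be a set of area at least $\theta D^2$ inside a square of side $D$. Suppose that $n$ measurements on a curve of length $L$ give a posterior variance with mean $d$ over $E$. Divide the frequency plane into square cells of side $1/D$, and put $\beta=C/(\theta\varepsilon^2)$. There is a family $\mathcal C$ of cells such that:*

1. *the $S$-mass outside $\mathcal C$ is at most $d/(1-\varepsilon)$;*
2. *$|\mathcal C|\le\beta n\min\{1,d/\omega^2\}$;*
3. *every square of side $s\ge1/D$ meets at most $\beta(p^2+pLs+4^{-p}nd/\omega^2)$ cells of $\mathcal C$.*

*Proof.* Work in $L^2(E)$ with normalized area, and let $\mathcal Ae_\xi=\sum_i e_\xi(x_i)a_i$. Call $\xi$ *resolved* if $\|e_\xi-\mathcal Ae_\xi\|^2\le1-\varepsilon$. Let $\mathcal C$ consist of the cells that contain a resolved frequency. Averaging (1) over $E$ gives the first claim, and also $\sum_i\|a_i\|^2\le d/\omega^2$.

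Take resolved frequencies $\xi_1,\dots,\xi_N$ from distinct cells. The indicator of the square has a nonnegative majorant, a product of Fejér kernels, whose Fourier transform is bounded by $CD^2$ and supported within $C/D$ of the origin. Hence $\|\sum_j c_je_{\xi_j}\|^2\le\beta_0\sum_j|c_j|^2$ with $\beta_0=C/\theta$. By duality,

$$\sum_j|\langle\phi,e_{\xi_j}\rangle|^2\le\beta_0\|\phi\|^2\quad\text{for all }\phi\in L^2(E).\tag{2}$$

Define matrices $X_{ji}=e_{\xi_j}(x_i)$, $H_{il}=\langle a_i,e_{\xi_l}\rangle$ and $G=XH$, so that $G_{jl}=\langle\mathcal Ae_{\xi_j},e_{\xi_l}\rangle$. Since $\xi_j$ is resolved, $\operatorname{Re}G_{jj}\ge\varepsilon/2$ and $\|\mathcal Ae_{\xi_j}\|\le2$. By (2), the Frobenius norms satisfy $\|G\|_F^2\le4\beta_0N$ and $\|H\|_F^2\le\beta_0d/\omega^2$.

Suppose $X=X_0+X_1$, where $X_0$ has rank at most $n_0$ and the entries of $X_1$ have modulus at most $\gamma$. Let $\Pi$ be the orthogonal projection onto the column space of $X_0$. Then

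$$\frac{\varepsilon N}2\le|\operatorname{tr}\Pi G|+|\operatorname{tr}(I-\Pi)X_1H|\le\sqrt{4\beta_0n_0N}+\gamma\sqrt{\beta_0nNd/\omega^2}.$$

Therefore

$$N\le8\beta_0\varepsilon^{-2}\big(4n_0+\gamma^2nd/\omega^2\big).\tag{3}$$

The choices $(n_0,\gamma)=(n,0)$ and $(0,1)$ prove the second claim.

For the third, take frequencies only from cells that meet the square. They lie within $3s$ of its center $\xi_0$. Cut the curve into at most $1+110Ls/p$ arcs of length at most $p/(110s)$. On an arc starting at $x_0$,

$$e_{\xi_j}(x)=e_{\xi_j}(x_0)\,e_{\xi_0}(x-x_0)\,e^{2\pi i(\xi_j-\xi_0)\cdot(x-x_0)}.$$

The last exponent has modulus at most $p/(2e)$, so its Taylor polynomial of degree less than $p$ has error at most $2^{-p}$. Each arc contributes rank at most $p^2$. Apply (3) with $n_0=p^2+110pLs$ and $\gamma=2^{-p}$. ∎

We next turn this condition into a procedure that does not use $S$.

**Tiles and windows.** A *tile* $K$ is a rectangle of any orientation. Let $K^+$ be its concentric enlargement by the factor $1/(1-2\varepsilon)$, with sides $a'\le a\le1$. Use axes parallel to these sides, and rescale $K^+$ to coordinates $z\in[0,1]^2$. A frequency $\xi$ becomes $\tilde\xi=(a\xi_1,a'\xi_2)$. An index $m\in\mathbb Z^2$ has physical frequency $m^\circ=(m_1/a,m_2/a')$.

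Let $g_1$ be the indicator of $[\varepsilon/2,1-\varepsilon/2]$ convolved with $p$ centered uniform densities of width $1/\rho$. Put $g(z)=g_1(z_1)g_1(z_2)$. Then $0\le g\le1$, $g=1$ on $K$, and $g$ vanishes outside $K^+$. Parseval's identity and the bound $|\hat g_1(t)|\le(\rho/\pi|t|)^p$ give

$$\sum_m|\hat g(m-\tilde\xi)|^2\le1,\qquad\sum_{|m-\tilde\xi|_\infty>\rho}|\hat g(m-\tilde\xi)|^2\le4(1+\rho)\pi^{-2p}\le\Lambda^{-7}.\tag{4}$$

We regard $u=gf$ as a function on the unit torus. Its Fourier coefficients satisfy

$$\mathbb E\Big|\sum_mc_m\hat u(m)\Big|^2=\int\Big|\sum_mc_m\hat g(m-\tilde\xi)\Big|^2dS(\xi).\tag{5}$$

**Thin sets.** Let $M=\{m:|m|_\infty\le2\Lambda\}$. Given a budget $b\ge t_0$ and an accuracy $\delta\ge\Delta$, call $\Omega\subset M$ *thin* if:

- $|\Omega|\le b/\eta_\delta$; and
- each half-open dyadic square of side $s\ge1$ contains $m^\circ$ for at most $bs$ indices $m\in\Omega$.

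Thin sets form a laminar matroid, so the greedy algorithm finds one of maximum weight.

The next two lemmas share a hypothesis.

**(H)** The field is stationary on the plane and obeys the variance and spectral bounds of Assumption 1. Some plan satisfies the hypothesis of Lemma 1 with $D\le1$, $\theta=\kappa^{-4}$ and $L+\eta n\le T$. Moreover,

$$\operatorname{diam}K^+\le D,\qquad\delta\ge\max\{d,\Delta\},\qquad b\ge\kappa^{15}(T+t_0).$$

**Lemma 2.** *Under (H), there is a non-random thin set $\Omega$ such that $\tau^2:=\sum_{m\notin\Omega}|\hat u(m)|^2\le d+C\varepsilon\delta$ w.o.p.*

*Proof.* Let $\Omega_0$ contain each $m\in M$ with $|m-\tilde\xi|_\infty\le\rho$ for some $\xi$ in a cell of $\mathcal C$. A cell contributes at most $C\rho^2$ indices. Lemma 1 gives $|\mathcal C|\le2\kappa^7T/\eta_\delta$, so $|\Omega_0|\le b/(2\eta_\delta)$.

Consider a dyadic square of side $s\ge1$. If $s\le1/a'$, it meets at most one row of the points $m^\circ$ and contains at most $2s$ of them. Otherwise, its points from $\Omega_0$ come from cells that meet a square of side $3\rho s$. Since $4^{-p}nd/\omega^2\le T$, Lemma 1 bounds their number by $C\rho^3\kappa^{10}(T+1)s$. In both cases there are at most $bs/2$.

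Put $s_m=\mathbb E|\hat u(m)|^2$. By (4) and (5),

$$\sum_{m\notin\Omega_0}s_m\le\frac d{1-\varepsilon}+\frac{\varepsilon^2\Delta}{\ln\Lambda}+\Lambda^{-7}\sigma_0^2\le d+C\varepsilon\delta\le2\delta .$$

Form $\Omega$ by adding to $\Omega_0$ every $m\in M$ with $s_m>\varepsilon^2\delta/(p\rho^2)$. At most $\kappa^4$ indices are added, so $\Omega$ is thin.

Now apply (5) to a unit vector $(c_m)$ supported outside $\Omega$. Frequencies with $|\xi|>\Lambda$ contribute at most $\varepsilon^2\Delta/\ln\Lambda$. For the others, separate the at most $9\rho^2$ indices with $|m-\tilde\xi|_\infty\le\rho$, all of which lie in $M$. Cauchy–Schwarz and (4) bound the total by

$$18\rho^2\max_{m\in M\setminus\Omega}s_m+2\Lambda^{-7}\sigma_0^2+\frac{\varepsilon^2\Delta}{\ln\Lambda}\le\frac{C\varepsilon^2\delta}{p}.$$

Gaussian concentration gives $\tau\le\sqrt{d+C\varepsilon\delta}+C\varepsilon\sqrt\delta$ w.o.p. Squaring proves the claim. ∎

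A *transect* starts at a uniform point of $K^+$, with a physical velocity $v$ uniform in the disk of radius $1/2$. It runs for one time unit and wraps around the sides of $K^+$. It carries $\nu=\lceil1/\eta\rceil$ measurements at independent uniform times.

Flying a transect takes time at most $C(1+\eta)$. This includes the approach and the return flights at the wraps, whose total length is at most $1+a+a'$.

**Algorithm 1: Survey$(K,b,\delta)$**

1. Set $F=0$. Repeat Steps 2–4 $p$ times.
2. Fly $\lceil Cp\rceil$ batches, each of $\lceil Cpb/(\varepsilon^2(1+\eta))\rceil$ new transects. For each transect and each $m\in M$, compute
$$Z_m=\frac1\nu\sum_{i=1}^\nu\big(g(z_i)y_i-F(z_i)\big)e^{-2\pi im\cdot z_i}.$$
3. Average $Z_m$ within each batch. Take the medians of the real and imaginary parts over the batches, and add $\hat F(m)$. Call the result $\tilde u(m)$.
4. Find a thin set $\Omega'$ maximizing $\sum_{\Omega'}|\tilde u(m)|^2$. Set $F(z)=\sum_{\Omega'}\tilde u(m)e^{2\pi im\cdot z}$.
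5. Return the clipped real part of $F$ on $K$.

The measurement locations do not depend on the data. The time taken is at most $Cp^3b/\varepsilon^2\le\kappa^3b$.

**Lemma 3 (Sufficient Condition).** *Under (H), the squared error of Survey, averaged over $K$, is at most $d+C\varepsilon\delta$ w.o.p.*

*Proof.* Condition on $f$ and the earlier rounds, and put $r=u-F$. Given a transect's start $z_0$ and velocity $v$, the mean of $Z_m$ is

$$\sum_l\hat r(l)\,e^{2\pi i(l-m)\cdot z_0}\int_0^1e^{2\pi it(l^\circ-m^\circ)\cdot v}dt .$$

Thus $\mathbb EZ_m=\hat r(m)$, and the terms are orthogonal as functions of $z_0$.

For $l\ne m$, the density of $(l^\circ-m^\circ)\cdot v$ is at most $2/|l^\circ-m^\circ|$. Since $\int(\sin\pi t/\pi t)^2dt=1$, we get

$$\operatorname{Var}Z_m\le\sum_{l\ne m}|\hat r(l)|^2\min\Big\{1,\frac2{|l^\circ-m^\circ|}\Big\}+\frac{\|r\|^2+\omega^2}\nu.\tag{6}$$

Fix $l\in\mathbb Z^2$. For $m\in M\setminus\{l\}$ in the row of $l$, the distances $|l^\circ-m^\circ|$ are at least $1/a$ and differ by at most $C\Lambda/a$. For the other rows, the same holds with $a'$. These distances therefore occupy at most $Cp$ dyadic ranges.

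A thin set has at most $25b2^j$ points at distances in $[2^j,2^{j+1})$, and at most $b/\eta_\delta\le b/\eta$ points in total. Summing (6) over any thin set gives at most

$$\|r\|^2\min\{Cpb,b/\eta\}+\frac{b(\|r\|^2+\omega^2)}{\eta_\delta\nu}\le\frac{Cpb}{1+\eta}\big(\|r\|^2+\delta\big).$$

Each batch average is within two standard deviations of its mean with probability at least $3/4$. W.o.p., a majority of the batches have this property for every $m\in M$. The median estimate is then within $2\sqrt2$ standard deviations. So, on *every* thin set, the $\ell^2$ norm of $\tilde u-\hat u$ is at most

$$\alpha=\tfrac\varepsilon3\big(\|r\|+\sqrt\delta\big).$$

Let $\Omega$ and $\tau$ be as in Lemma 2. Subscripts denote $\ell^2$ norms over index sets. By the choice of $\Omega'$,

$$\|\hat u\|_{\Omega\setminus\Omega'}\le\|\tilde u\|_{\Omega'\setminus\Omega}+\alpha\le\|\hat u\|_{\Omega'\setminus\Omega}+2\alpha .$$

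Hence the norm of $\hat u$ outside $\Omega'$ is at most $\tau+2\alpha$. The new residual has norm at most $\tau+3\alpha=\tau+\varepsilon(\|r\|+\sqrt\delta)$. After $p$ rounds,

$$\|u-F\|\le\frac{\tau+\varepsilon\sqrt\delta}{1-\varepsilon}+\varepsilon^p\|u\|.$$

W.o.p. $\|u\|\le\Lambda\sigma_0$, so the last term is at most $\varepsilon\sqrt\delta$. Finally, $u=f$ on $K$, which is a fraction $(1-2\varepsilon)^2$ of $K^+$. Clipping adds at most $\varepsilon\sqrt\Delta$ to the root mean square error. Lemma 2 completes the proof. ∎

To work near a boundary, we divide a parcel into convex pieces. Let $h=\Lambda^{-C}$.

**Lemma 4.** *A parcel $P$ contains at most $\kappa^3$ convex bodies $W$, called pieces, with disjoint interiors and with $W+\frac12(W-W)$ in the interior of $P$. They cover all but a fraction $6h$ of $P$, and every point of $P$ is within $3h$ of a piece.*

*Proof.* Triangulate $P$ with at most $q$ triangles. In each triangle, discard the points with a barycentric coordinate below $h$. Group the rest by the dyadic ranges of their three coordinates, and keep the closures of the groups with nonempty interior. There are at most $Cqp^3\le\kappa^3$ of them.

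On a piece, each coordinate varies by at most its minimum, which gives the inclusion. Each coordinate is below $h$ on at most a fraction $2h$ of the triangle. Replacing every coordinate $\lambda$ by $(1-3h)\lambda+h$ moves a point into a piece, by a distance of at most $3h$. ∎

### B. Finding an Adaptive Trajectory for Problem 1

A few test points cannot show that a map is accurate, because they may miss a small region with a large error. They can show that an *oracle* could have predicted part of the field from the same measurements. By Lemma 3, this weaker fact already certifies a budget that suffices everywhere.

A triangulation of $U$ has a triangle of area at least $q^{-2}$ and perimeter at most 3. So $U$ contains a square of side $4s_0$, where $s_0=1/(8q^2)$. Let $Q_0$ be the concentric square of side $2s_0$.

**Algorithm 2: TestAndSurvey**

1. Let $K_0$ be a square tile of side $s_0$, parallel to $Q_0$ and centered at a uniform point $x_0\in Q_0$.
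2. For stages $j=0,1,\dots$, put $b_j=2^jt_0$ and compute $F=\text{Survey}(K_0,b_j,\Delta)$. Take readings $Y_i$ at $\lceil\kappa^5\rceil$ new uniform points $x_i\in K_0$. The stage *passes* if the average of $\min\{(Y_i-F(x_i))^2,\Delta/\varepsilon\}$ is at most $(1+C_1\varepsilon)\Delta$. Leave the loop at the first pass, or when $2^j\ge\Lambda^{20}$.
3. For each piece $W$ of $U$, tile the plane with translates of $\varepsilon s_0R(W)$, using a uniform random shift. Run $\text{Survey}(K,\kappa^{24}b_j,2\Delta)$ on every tile $K$ that meets $W$.
4. On each piece, return these estimates. Elsewhere, return the estimate at the nearest point of a piece.

By Lemma 4, all measurements lie in $U$.

**Theorem 1.** *For every stationary Gaussian field satisfying Assumption 1, TestAndSurvey has $\mathrm{MSE}(x)\le(1+C\varepsilon)\Delta$ at every $x\in U$. Its expected time is at most $\kappa^c(T^*+t_0)$.*

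*Proof.* **Time.** Stage $j$ takes time at most $T_j=\kappa^8b_j$. Consider the first stage with $b_j\ge\kappa^{15}(T^*+t_0)$. The oracle's tour verifies (H) with $E=U$, so $F$ has average squared error at most $(1+C\varepsilon)\Delta$ on $K_0$, w.o.p.

If $C_1$ is large enough, Hoeffding's inequality shows that this stage passes w.o.p. Step 3 uses at most $\kappa^c$ tiles, and the time bound follows.

**A pass certifies the budget.** Put $\Delta_1=(1+(C_1+6)\varepsilon)\Delta\le2\Delta$. Call stage $j$ *adequate* if some plan of time at most $T_j$ has posterior variance at most $\Delta_1$ on a subset of $U$ of area at least $\varepsilon s_0^2$. This property is not random.

Suppose stage $j$ is not adequate. Run its test with its own randomness, whether or not the algorithm reaches it. Condition on $x_0$, and on the locations and values of this stage's survey and first $i-1$ readings.

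These locations are independent of $f$ and form a plan of time at most $T_j$. So, with probability at least $1-\varepsilon$, the posterior variance at $x_i$ exceeds $\Delta_1$. In that case, $Y_i-F(x_i)$ is conditionally normal with variance at least $\Delta_1$.

The truncated second moment of a normal variable is smallest when its mean is zero, and it then increases with the variance. Also, $\min\{y,H\}\ge y-y^2/(4H)$. Hence the $i$th term of the test has conditional mean at least

$$(1-\varepsilon)\Big(\Delta_1-\frac{3\varepsilon\Delta_1^2}{4\Delta}\Big)\ge\big(1+(C_1+1)\varepsilon\big)\Delta .$$

By the Azuma–Hoeffding inequality, the stage passes with probability at most $\exp(-2\kappa^5\varepsilon^4)$.

Thus the loop ends at an adequate stage w.o.p. For each adequate stage, its witnessing plan verifies (H) for Step 3, with $d\le\Delta_1$, because $\varepsilon s_0^2\ge\kappa^{-4}$. Apply Lemma 3 with a union bound over the stages. For any fixed positions of $K_0$ and a final tile $K$, the expected squared error averaged over $K$ is at most $(1+C\varepsilon)\Delta$.

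**Every point.** Fix a piece $W$ and $x\in W$. The tile containing $x$ has center $x-z$, where $z$ is uniform in the centered tile. In particular, $|z|\le3\varepsilon s_0$.

Regard $f$ as a field on the whole plane. Let $\Phi(z,y)$ be the expected squared error at offset $z$ in a final tile, when the center of $K_0$ is displaced by $y$ from that tile's center. By stationarity, it does not depend on the absolute position. We have shown that $\operatorname{avg}_z\Phi(z,y)\le(1+C\varepsilon)\Delta$ for every $y$.

Let $Q_1$ be the concentric enlargement of $Q_0$ by the factor $1+3\varepsilon$. It contains $x_0+z$. Since $\Phi\ge0$,

$$\mathrm{MSE}(x)=\operatorname*{avg}_z\operatorname*{avg}_{x_0\in Q_0}\Phi(z,x_0+z-x)\le(1+3\varepsilon)^2\operatorname*{avg}_{y\in Q_1-x}\operatorname*{avg}_z\Phi(z,y)\le(1+C\varepsilon)\Delta.$$

Any other $x\in U$ uses the estimate at a point $x'$ within distance $3h$. By Assumption 1,

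$$\mathbb E(f(x)-f(x'))^2\le4\varepsilon^2\Delta/\ln\Lambda+(6\pi\Lambda h)^2\sigma_0^2\le2\varepsilon^2\Delta.$$

The triangle inequality completes the proof. ∎

### C. Finding Adaptive Trajectories for Problem 2

Let $T_k^*$ be the oracle's least completion time with $k$ robots. Our robots pool their data at the depot after each stage.

**Theorem 2.** *Under the hypotheses of Theorem 1, $k$ robots attain the same MSE in expected time at most $\kappa^c(T_k^*+t_0)$.*

*Proof.* Algorithm 2 flies at most $Cp$ tours, each fixed before it begins. A tour of time $t$ splits into $k$ consecutive parts of time at most $t/k+\eta$. Joining a part to the depot adds at most 2. The expected total is therefore at most $\kappa^c(T^*+t_0)/k+Cpt_0$. Concatenating the oracle's tours shows that $T^*\le kT_k^*$. ∎

### D. Finding an Adaptive Trajectory for Problem 3

In a mosaic, the robot knows neither which tiles lie inside a parcel nor what budgets they need. Near a boundary, the right tiles are long and thin, with an unknown orientation. We let the current errors propose the tiles, and we choose the budgets at random.

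Put $V=J\sigma_0^2/\Delta$ and $n_V=\lceil\kappa^{10}V\rceil$. For three points, define the parallelogram

$$\Pi(x,x',x'')=\{x+s(x'-x)+t(x''-x):|s|,|t|\le1\}.$$

**Algorithm 3: MosaicTour**

1. Take clipped readings $Y_i$ at $n_V$ independent uniform *probes* $x_i\in U$. Set $F=0$.
2. Give probe $x_i$ the weight $w_i=(Y_i-F(x_i))^2/n_V$, and let $\mathcal L=\sum_iw_i$ be the *loss*. Return $F$ if $\mathcal L\le(1+C_2\varepsilon)\Delta$, or after $\Lambda^c$ iterations.
3. Draw a probe $x$ in proportion to weight. Draw a radius $\ell$ uniformly from the powers of 2 in $[h,1]$. Draw $x',x''$ independently, in proportion to weight, from the probes within distance $\ell$ of $x$.
4. Partition $R(\Pi(x,x',x''))$ into a grid of $\lceil1/\varepsilon\rceil\times\lceil1/\varepsilon\rceil$ congruent tiles, and draw one tile $K$ uniformly. If the triple is degenerate or $K^+\not\subset U$, go to Step 2.
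5. Draw $\delta$ uniformly from the numbers $2^i\Delta\le2\sigma_0^2$ with $i\ge0$. Draw $b=2^jt_0$, where $1\le2^j\le\Lambda^{20}$, with probability proportional to $2^{-j}$.
6. Run $\text{Survey}(K,b,\delta)$, or reuse its output if the same choices were made before. Overwrite $F$ on $K$ if this lowers the loss by at least $\mathcal L/(J\kappa^6)$. Go to Step 2.

**Theorem 3.** *For every mosaic satisfying Assumption 1, MosaicTour has $\int\mathrm{MSE}\,d\mu\le(1+C\varepsilon)\Delta$. Its expected time is at most*

$$\kappa^c\big(T^*+J+\sqrt V+\eta_\Delta V\big).$$

*Proof.* **Dividing the oracle's time.** Let $d_P$ be the oracle's mean posterior variance on parcel $P$. Then $\sum_P\mu(P)d_P\le\Delta$. By independence, $d_P$ depends only on the $n_P$ measurements made in $P$.

Let $L_P$ be the length of the tour in the interior of $P$. The boundary of $P$, together with this part of the tour, is connected, unless the whole tour is interior. In either case, the $n_P$ measurements lie on one curve of length at most $2L_P+3q$. So the numbers $T_P=2L_P+3q+\eta n_P$ satisfy

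$$\sum_PT_P\le2T^*+3qJ.\tag{7}$$

Let $\delta_P$ and $b_P$ be the least values in Step 5 with $\delta_P\ge\max\{d_P,\Delta\}$ and $b_P\ge\kappa^{15}(T_P+t_0)$. These verify (H), with $E=P$ and $D=\operatorname{diam}P$, whenever $K^+$ is interior to $P$.

**The probes measure error reliably.** A *label* consists of three probe indices, a tile number, $\delta$ and $b$. There are at most $\Lambda^c$ labels. For the analysis, generate the randomness and noise of every label's survey in advance. The tiles depend only on the probe locations, which are independent of $f$. Thus Lemma 3 holds w.o.p. for all labels to which it applies.

The loss starts at no more than $B^2$, so there are at most $N=\lceil J\kappa^6p\rceil$ overwrites. Every map that can occur is described by a list of at most $N$ labels. There are at most $e^{CNp}$ lists.

Fix a list. Condition on $f$, the survey randomness, and the at most $3N\le\varepsilon n_V$ probes that the list names. The remaining probes give i.i.d. squared errors in $[0,4B^2]$. Apply Bernstein's inequality with $t=CNp$, noting that $CB^2Np/(\varepsilon n_V)\le\varepsilon\Delta$. After allowing for reading noise and clipping, every such map satisfies, w.o.p.,

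$$\int(f-F)^2d\mu\le(1+C\varepsilon)\mathcal L+C\varepsilon\Delta.\tag{8}$$

Apply the same argument to single labels, with $t=Cp$. W.o.p., every label with $K^+$ interior to $P$ and parameters $(\delta_P,b_P)$ has an output $F_K$ with

$$\frac1{n_V}\sum_{x_i\in K}(Y_i-F_K(x_i))^2\le e_P\,\mu(K)+\frac\Delta{J\kappa^6},\qquad e_P:=d_P+C\varepsilon\delta_P.\tag{9}$$

Note that $\sum_P\mu(P)e_P\le(1+C\varepsilon)\Delta$.

Divide each parcel of diameter at least $h$ into pieces by Lemma 4. By the choice of $h$, w.o.p. every probe lies in the interior of a piece. Almost surely, no three probes are collinear. Fix an outcome with all these properties. Only the choices in Steps 3–5 remain random.

**Useful pieces.** Suppose that $\mathcal L>(1+C_2\varepsilon)\Delta$. Write $w(\cdot)$ for the total weight of the probes in a set. For a piece $W$ of $P$, define

$$G(W)=(1-\varepsilon)w(W)-(1+36\varepsilon)^2e_P\,\mu(W).$$

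If $C_2$ is large enough, then $\sum_WG(W)\ge3\varepsilon\mathcal L$.

Let $\ell_P$ be the power of 2 with $\operatorname{diam}P\in(\ell_P/2,\ell_P]$, and let $P'$ be the set of points within distance $\ell_P$ of $P$. Parcels with $\ell_P=\ell$ are disjoint and have area at least $\ell^2/(4q)$. A point therefore lies in at most $Cq$ of their sets $P'$. Summing over the scales gives $\sum_Pw(P')\le\kappa\mathcal L$.

Call a piece $W$ of $P$ *useful* if

$$G(W)\ge\frac{\varepsilon\mathcal L}{J\kappa^3}\qquad\text{and}\qquad G(W)\ge\frac{\varepsilon\,w(P')}{\kappa^4}.$$

The pieces that fail the first condition contribute at most $\varepsilon\mathcal L$ to the sum of the positive values of $G$. The same holds for the second condition. Hence

$$\sum_{W\text{ useful}}G(W)\ge\varepsilon\mathcal L.\tag{10}$$

**Three probes find a piece.** Fix a useful piece $W$. Call a triple of probes in $W$ *wide* if it is nondegenerate and its parallelogram contains all but a fraction $\varepsilon$ of the weight of $W$. We claim that three independent weighted draws from $W$ are wide with probability at least $\varepsilon^3/C$.

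Draw $t+1$ probes in this way, with $t=\lceil12/\varepsilon\rceil$. Each probe has weight at most $4B^2/n_V\le w(W)/12$, so the first three are distinct with probability at least $3/4$. Choose a triple of largest area among the first $t$ draws.

Suppose this triple is nondegenerate and the last draw lies outside its parallelogram. The last draw then forms a strictly larger triangle with two of its vertices. It therefore belongs to every largest triple among all $t+1$ draws. At most three draws have that property, so by symmetry this event has probability at most $3/(t+1)\le\varepsilon/4$.

By Markov's inequality, the chosen triple is wide with probability at least $1/2$. A union bound over the at most $t^3$ triples proves the claim.

**A wide triple gives progress.** For a wide triple, $R(\Pi)-R(\Pi)\subset12(W-W)$. The tiles that meet $W$ lie in $W+12\varepsilon(W-W)$, so their total measure is at most $(1+36\varepsilon)^2\mu(W)$. By Lemma 4, their enlargements are interior to $P$.

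There are at most $4/\varepsilon^2$ such tiles, and they carry weight at least $(1-\varepsilon)w(W)$. By (9), their individual loss reductions with parameters $(\delta_P,b_P)$ sum to at least

$$G(W)-\frac{4\Delta}{\varepsilon^2J\kappa^6}\ge\frac{G(W)}2.$$

One of them reduces the loss by at least $\varepsilon^2G(W)/8\ge\mathcal L/(J\kappa^6)$, so Step 6 accepts it.

For $x\in W$, the disk of radius $\ell_P$ about $x$ contains $W$ and lies in $P'$. Step 3 therefore draws a wide triple of $W$ with probability at least

$$\frac{w(W)}{\mathcal L}\cdot\frac1\kappa\cdot\Big(\frac{w(W)}{w(P')}\Big)^2\cdot\frac{\varepsilon^3}C\ge\kappa^{-c}\,\frac{G(W)}{\mathcal L}.$$

Steps 4 and 5 then draw the right tile and parameters with probability at least $\kappa^{-c}t_0/b_P$.

**Total time.** These events are disjoint for different pieces. By Cauchy–Schwarz, (7) and (10), one iteration reduces the loss in expectation by a fraction of at least

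$$\kappa^{-c}\,t_0\sum_{W\text{ useful}}\frac{(G(W)/\mathcal L)^2}{b_{P(W)}}\ \ge\ \frac{\kappa^{-c}\,t_0\,\varepsilon^2}{\sum_Wb_{P(W)}}\ \ge\ \zeta:=\frac{\kappa^{-c'}t_0}{T^*+Jt_0},$$

for an absolute exponent $c'$. The probability of still running after $i$ iterations is therefore at most $(B^2/\Delta)(1-\zeta)^i$. The expected number of iterations is at most $Cp/\zeta$, and w.o.p. the cutoff in Step 2 is not reached. The error bound now follows from (8).

Each budget is drawn afresh and has mean at most $Cpt_0$. The iterations thus take expected time at most $\kappa^c(T^*+Jt_0)$. A sweep in strips visits the probes along a path of length $C\sqrt{n_V}$, and reading them takes time at most $n_V\eta_\Delta/\varepsilon^2$. Since $Jt_0\le J+\eta_\Delta V$, the time bound follows. ∎

All three algorithms use a number of arithmetic operations polynomial in $\Lambda$.

## IV. Comparison With Other Strategies

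Our evaluation is by lower bounds, and we report no simulations. Call a strategy *non-adaptive* if its sequence of locations is chosen, possibly at random, before any data are seen. It may still use the data to decide when to stop. Lawn-mower tours and the tours of [1], [8] are non-adaptive.

**Theorem 4.** *Let $U$ be a square, let $\varepsilon$ be fixed, and let $N$ be a large perfect square. Each family below satisfies Assumption 1 with constant $q$ and with $\Lambda$ polynomial in $N$, $J$, $\eta$ and $1/\eta$. Consider strategies with $\int\mathrm{MSE}\,d\mu\le2\Delta$ on every member of the family.*

1. *There are $N$ stationary fields with $T^*+t_0=O(1)$ such that every strategy needs expected time $\Omega(\log N)$ on one of them.*
2. *There are mosaics with $J=3$ on which MosaicTour takes expected time $O(N\log^cN)$, while every non-adaptive strategy needs $\Omega(N^2)$ on one of them.*
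3. *If $J/3$ is a perfect square, there are mosaics with $\omega^2=\Delta$, $V=16JN$ and $T^*=O(\sqrt J+\eta J)$ such that every strategy needs expected time $\Omega(\sqrt V+\eta_\Delta V)$ on one of them.*

*Proof.* In each part, choose the member uniformly at random. Let $\bar n$ be the expected number of measurements. For a square of side $a$, put

$$\phi_j(x)=\alpha_j\cos(2\pi jx_1/a)+\beta_j\sin(2\pi jx_1/a),$$

with independent standard normal coefficients. Different values of $j$ give orthogonal planes of functions on that square.

(1) Take $f=\phi_j$ on $U$, with $1\le j\le N$, $\omega=\eta=1$ and $\Delta=10^{-3}$. The oracle measures 1000 times at each of two points a quarter period apart.

Each of the following events has probability at least $0.9$:

- $\int f^2d\mu\ge0.1$;
- $\int(f-\hat f)^2d\mu\le0.02$;
- at most $10\bar n$ measurements are made.

On the first two events, the plane with the largest projection of $\hat f$ identifies $j$. A measurement has second moment at most 3, so it carries at most $\frac12\ln3$ nats. Fano's inequality gives $5\bar n\ln3\ge0.7\ln N-\ln2$.

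(2) Divide the central quarter of $U$ into $N$ square *slots*. On one slot, let $f=\sigma_0N^{-1/2}\sum_{j\le N}\phi_j$, with $\sigma_0^2=64N\Delta$. Let $f=0$ elsewhere. Joining two opposite corners of the slot to the corresponding corners of $U$ splits the remainder into two fat hexagons.

Take $\eta=1$ and $\omega^2=\Delta$. Trigonometric interpolation at $2N+1$ equally spaced points gives $T^*=O(N)$. Also $V=O(N)$, so Theorem 3 gives the upper bound.

Suppose a non-adaptive strategy has $\bar n\le N^2/100$. With probability at least $0.9$, it stops within $N^2/10$ measurements. With probability at least $0.9$, fewer than $N$ of its first $N^2/10$ locations lie in the chosen slot.

In the latter case, an $N$-dimensional component of $f$ is independent of those data. Any estimate based on them has average squared error on the slot stochastically at least $\sigma_0^2\chi_N^2/(2N)$. For large $N$, this exceeds $\sigma_0^2/4$ with probability at least $0.9$. Hence

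$$\int\mathrm{MSE}\,d\mu\ge0.7\cdot\frac{\sigma_0^2}{16N}>2\Delta,$$

a contradiction.

(3) Divide $U$ into $J/3$ equal squares, and choose one of $N$ slots independently in each, as in part (2). On each chosen slot, $f$ is an independent $N(0,\sigma_0^2)$ constant, with $\sigma_0^2=16N\Delta$. Elsewhere $f=0$. The oracle measures once in each chosen slot.

A square whose chosen slot is never measured has expected average squared error at least $4\Delta$. So at least half of the chosen slots must be found, in expectation.

Fix one square and all randomness except the position of its slot. Until that slot is found, the strategy follows a fixed sequence of $n_0$ distinct slots of this square. It succeeds with probability $n_0/N$, and it visits at least $n_0/2$ slots in expectation. In total, it therefore measures in $\Omega(JN)$ distinct slots in expectation.

This takes measurement time $\Omega(\eta V)$, and here $\eta_\Delta=2\eta$. A curve of length $L$ meets $O(1+L\sqrt{JN})$ slots, so the travel time is $\Omega(\sqrt V)$. ∎

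## V. Conclusion

Under Assumption 1, a robot can map a stationary Gaussian field at every point without knowing its covariance. Apart from one crossing and one reading, the cost is a polylogarithmic factor in time and a factor $1+O(\varepsilon)$ in error. For mosaics with unknown parcels, the same holds for the spatially averaged error, with the additive costs of Theorem 3. In that setting, adaptivity can save a polynomial factor.

Several questions remain. The best competitive ratio lies between $\log\Lambda$ and a large power of it, and we have not shown that the additive term $J$ is needed. Our mosaic guarantee is not pointwise, and it does not cover dependent parcels or curved boundaries. Time-varying fields are not treated here.
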